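\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Cont}{\mathsf{Cont}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
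\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}

\title{The Sample Complexity of Testing $k$-Monotonicity\\
on Every Finite Poset, up to a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the number of random labeled examples needed to test
monotonicity with two-sided error, over every finite poset and under every known
distribution. Let $M$ be the largest number of monotone Boolean functions such
that any two disagree on a set which still has mass more than $\eps$ \emph{after
its heaviest antichain is deleted}. We prove that the sample complexity lies
between $\sqrt{\log M}$ and $\log M$, up to $\mathrm{poly}(1/\eps)$ factors and
additive terms and a polynomial change in $\eps$. Both extremes occur. For every
fixed $k$ we prove an analogous characterization for $k$-monotone functions with
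$r$ values, up to further factors of $\log r$.

Black (RANDOM 2024) showed that sample-based testing of $k$-monotonicity on the
hypercube is nearly as hard as learning. We show that this holds on any poset
whose antichains have mass $O(\eps/(rk))$: there, a tester with $m\ge 1/\eps$
samples yields a learner with error $O(\eps)$ and $O(m^2\eps^{-1}\log^2 r)$
samples. With no assumption on antichains, testers for Boolean monotonicity yield
estimators for the distance to $k$-monotonicity, at a quadratic cost in samples
and polynomial losses in $rk/\eps$. All results concern sample complexity and not
running time.
\end{abstract}

\section{Introduction}

Let $(\cX,\preceq)$ be a finite poset and let $[r]=\{0,\dots,r-1\}$. A sequence
of values $v_1,v_2,\dots$ is \emph{alternating} if $v_1>v_2<v_3>\cdots$. A
function $f\colon\cX\to[r]$ is \emph{$k$-monotone} if there is no chain
$x_1\prec\cdots\prec x_{k+1}$ on which its values alternate. The case $k=1$ is
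ordinary monotonicity.

A \emph{sample-based} tester sees the values of $f$ at independent random points
and must decide whether $f$ has a property or is far from having it. Goldreich,
Goldwasser and Ron \cite{GGR98} observed that this can always be done by first
learning $f$. A basic question about the model is when, and by how much, a tester
can do better \cite{KR00,BBBY12,BFH21}.

For monotonicity the answer depends on the poset. Fischer et al.\ \cite{FLNRRS02}
showed that $O(\sqrt{|\cX|/\eps})$ uniform samples always suffice. This is
optimal for a union of disjoint edges, where learning takes $\Theta(|\cX|)$
samples. On a complete bipartite order, testing takes a constant number of
samples while learning is again linear. On the hypercube $\{0,1\}^d$, Black
\cite{Bla24} proved that testing needs
$\exp(\Omega(\min\{rk\sqrt d/\eps,d\}))$ samples, nearly matching the learning
algorithms of \cite{BT96,BCOST15}. That proof builds a pair of hard distributions
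from Talagrand's random DNFs, and so depends on the geometry of the cube.

This paper gives one parameter which accounts for all of these behaviors.
Informally, \emph{testing monotonicity from samples is equivalent, up to a
square, to learning a monotone function everywhere except on an antichain.}

\subsection{Results}

Throughout, $\cX$ is a finite poset and $\mu$ is a distribution on $\cX$. Both
are known to the algorithm, whose running time is unrestricted. We take $k\ge1$,
$r\ge2$ and $\eps\in(0,1)$. Unless stated otherwise, implied constants are
absolute and logarithms are in base two. We use the following terminology.
\begin{itemize}
\item $\cM=\cM_{k,r}$ is the class of $k$-monotone functions $\cX\to[r]$. We
write $d(f,g)=\mu\{x: f(x)\ne g(x)\}$ and $\dist(f)=\min_{g\in\cM}d(f,g)$.
\item A \emph{sample} is a pair $(x,f(x))$ with $x\sim\mu$. We let
$\Test(\eps)=\Test_{k,r}(\eps)$ be the least number of independent samples with
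which an algorithm can accept every $f\in\cM$, and reject every $f$ with
$\dist(f)\ge\eps$, each with probability at least $2/3$.
\item For $D\subseteq\cX$, $w(D)$ is the largest $\mu$-mass of an antichain
contained in $D$.
\end{itemize}

\subsubsection{Monotone Boolean Functions}

Let $k=1$ and $r=2$. The \emph{conflict} of two monotone functions is
\begin{equation}\label{eq:conflict}
\kappa(f,g)=\mu(D)-w(D),\qquad\text{where } D=\{x: f(x)\ne g(x)\}.
\end{equation}
Let $\Pack(\eps)$ be the logarithm of the largest number of monotone functions
whose pairwise conflicts all exceed $\eps$. Without the term $w(D)$, this would
be the packing entropy, which governs learning under $\mu$ \cite{BI91}.

\begin{theorem}[Characterization of Monotonicity Testing]\label{thm:main}
Let $k=1$ and $r=2$. For every finite poset and every distribution on it,
\[
\Omega\Big(\sqrt{\Pack(36\eps^{1/3})}\Big)-\frac1\eps\;\le\;\Test(\eps)\;\le\;
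O\bigg(\frac{\Pack\big((\eps/36)^3\big)+1}{\eps^{7}}\bigg).
\]
If $\mu$ is uniform, the lower bound also holds with $2000\eps$ in place of
$36\eps^{1/3}$.
\end{theorem}

Thus a lower bound for testers follows from exhibiting many monotone functions
which conflict with each other. No distribution over far functions has to be
designed, and the method never loses more than a square, apart from the
dependence on $\eps$. Neither exponent in the theorem can be improved.

\begin{theorem}[Both Bounds are Attained]\label{thm:sharp}
Let $k=1$ and $r=2$. There are two sequences of posets, indexed by $n$ and
carrying the uniform distribution, such that the following holds for every
sufficiently small fixed $\eps$, with constants depending on $\eps$.
\begin{enumerate}
\item In the first, $\Pack(\eps)=\Theta(n)$ and $\Test(\eps)=\Theta(\sqrt n)$.
\item In the second, $\Pack(\eps)=\Theta(\log n)$ and
$\Test(\eps)=\Theta(\log n)$.
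\end{enumerate}
\end{theorem}

\subsubsection{$k$-Monotone Functions with Bounded Image Size}

Theorem~\ref{thm:main} is a special case of two results which hold for all $k$
and $r$. The first relates testing to a covering number.

\begin{definition}[Containers]
A \emph{container} assigns to each $x\in\cX$ a possibly empty list
$L(x)\subseteq[r]$, in such a way that no chain $x_1\prec\cdots\prec x_{k+1}$ has
an alternating selection of values $v_i\in L(x_i)$. Let
$\miss(f,L)=\mu\{x:f(x)\notin L(x)\}$. We let $\Cont(\eps)=\Cont_{k,r}(\eps)$ be
the logarithm of the size of the smallest family of containers such that every
$f\in\cM$ has $\miss(f,L)\le\eps$ for some $L$ in the family.
\end{definition}

For $k=1$ and $r=2$, the points with $L(x)=\{0,1\}$ form an antichain. A
container is then a hypothesis that may abstain on an antichain at no cost.

\begin{theorem}[Testing and Containers]\label{thm:containers}
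For every finite poset, every distribution, and all $k,r$,
\[
\Test(\eps)=O\Big(\frac{\Cont(\eps/2)+1}{\eps}\Big)
\qquad\text{and}\qquad
\Cont(\eps')=O\Big(\big(\Test(\eps)+1/\eps\big)^2\log^2 r\Big),
\]
where $\eps'=18\eps^{1/(k+2)}$. If $\mu$ is uniform, one may also take
$\eps'=1000k^2\eps$.
\end{theorem}

For $f_1,\dots,f_{k+1}\in\cM$, define the \emph{conflict}
$\kappa(f_1,\dots,f_{k+1})$ as the least mass of points whose lists must be
emptied to turn $x\mapsto\{f_1(x),\dots,f_{k+1}(x)\}$ into a container. Let
$\Pack(\eps)$ be the logarithm of the size of the largest subset of $\cM$ in
which every $k+1$ distinct members have conflict more than $\eps$. For $k=1$ and
$r=2$ this agrees with the earlier definition (see
Section~\ref{sec:main-proof}). Conflict does not satisfy the triangle inequality,
so the usual comparison of packing and covering numbers does not apply. They are
comparable nonetheless.

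\begin{theorem}[Packings and Containers]\label{thm:packing}
For every finite poset, every distribution, and all $k,r$, we have
$\Pack((k+1)\eps)\le\Cont(\eps)+\log k$ and
\[
\Cont\big(18\eps^{1/(k+2)}\big)
=O\Big(\frac{k^3\log r}{\eps^2}\,\big(\Pack(\eps)+\log 2k\big)\Big).
\]
\end{theorem}

\subsubsection{Learning and Distance Estimation}

When antichains are light we obtain a converse to the testing-by-learning
reduction. Here $\eps$ changes only by a constant factor, for all distributions
and all $k$. From now on we write $K=k(r-1)$.

\begin{theorem}[Learning by Testing]\label{thm:learning}
For every finite poset, every distribution, and all $k,r$, let
$\gamma=40\eps+400Kw(\cX)$. There is a set $\cF\subseteq\cM$ with
\[
\log|\cF|=O\big((\Test(\eps)+1/\eps)^2\log^2r\big)
\]
such that every $f\in\cM$ is within distance $\gamma$ of $\cF$. Consequently,
$\cM$ can be learned to error $2\gamma$, with probability $2/3$, from
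$O\big(\eps^{-1}(\Test(\eps)+1/\eps)^2\log^2r\big)$ samples.
\end{theorem}

So whenever $w(\cX)=O(\eps/K)$, a tester can save at most a square over a
learner, up to the factors shown. The hypercube has $w=O(1/\sqrt d)$ by Sperner's
theorem. For $K\le\eps\sqrt d$, the lower bound of \cite{Bla24} therefore follows
from Theorem~\ref{thm:learning} and the learning lower bound of \cite{BCOST15};
see Section~\ref{sec:learning}.

Our last result needs no assumption on antichains. In the sample-based model,
tolerance, larger ranges and more alternations all reduce to plain testing of
Boolean monotonicity.

\begin{corollary}[Estimation by Testing]\label{cor:estimation}
Let $\gamma=(\eps/(36K))^3$, or let $\gamma=\eps/(2000K)$ if $\mu$ is uniform.
Over every finite poset, the distance from $f\colon\cX\to[r]$ to $k$-monotonicity
can be estimated to additive error $\eps$, with probability $2/3$, from
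\[
O\Big(\frac{K}{\eps^2}\big(\Test_{1,2}(\gamma)+1/\gamma\big)^2\Big)
\]
samples.
\end{corollary}

\subsection{Proof Overviews}

\subsubsection{From a Tester to Containers}

Suppose there is a tester with $m$ samples. By the minimax theorem and a sampling
argument, it is enough to consider an arbitrary distribution on $\cM$ and find
one container that fits an $\exp(-O(m^2\log^2r))$ fraction of it.

We first reveal the random function at $O(m^2\log r)$ points. After this
conditioning, the labels of $m$ further samples are almost independent. So the
tester cannot tell the function from a noisy oracle which draws each label afresh
from its conditional marginal. It must accept that oracle. It must then also
accept \emph{every} random function which has these marginals and looks
independent on $m$ samples.

This leaves us free to correlate the values along short chains, since $m$ samples
are unlikely to hit one such chain twice. If no container fits the marginals,
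linear programming duality gives a large fractional packing of violations. We
plant these violations without changing the marginals. The result is a far
function which the tester accepts, a contradiction. For non-uniform $\mu$ we use
independent values instead, which costs a power of $\eps$.

\subsubsection{From Packings to Containers}

We maintain a partition of $\cM$. If no container fits the marginals of a part,
then $k+1$ independent members of that part have large conflict on average, and
this is witnessed by a multilinear form. We try to build a large packing by
repeatedly choosing a function which is typical for all restrictions of the form
to earlier choices. If all packings are small, the attempt fails early. At that
moment every function in the part is atypical for one of a short list of linear
tests. Splitting the part according to these tests lowers the average entropy of
a label, and this can happen only a bounded number of times.

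\subsection{Discussion and Open Questions}

Theorem~\ref{thm:sharp} shows that $\Pack$ alone cannot determine the sample
complexity more precisely than up to a square. Our proofs also give no efficient
way of finding the containers.

\begin{question}
Is there a second natural parameter which, together with $\Pack$, determines
$\Test$ up to polylogarithmic factors?
\end{question}

\begin{question}
Can the sample complexity in Theorem~\ref{thm:main} be achieved, up to a
polynomial, by a tester running in time polynomial in $|\cX|$?
\end{question}

\subsection{Related Work}

\paragraph{Sample-based monotonicity testing:}
Earlier bounds concern particular posets or the worst poset of a given size. The
hypercube is treated in \cite{GGLRS00,Bla24}, the line in \cite{PRV18}, and
product spaces in \cite{HY22,Bla24}. The bound $O(\sqrt{|\cX|/\eps})$ is from
\cite{FLNRRS02}, and \cite{BFH21} gives a distribution-free version. Testing
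whether a \emph{distribution} on a poset is monotone \cite{AGPRY19} is a
different problem.

\paragraph{Query-based testing:}
Monotonicity testing with queries over general posets began with
\cite{FLNRRS02}; see \cite{Yos26} for recent work. Testing $k$-monotonicity was
introduced in \cite{CGGKW19}. For non-adaptive one-sided testers on the
hypercube, the case $k=1$ takes $\widetilde O(\sqrt d)$ queries \cite{KMS18}
while $k=2$ takes exponentially many \cite{GKW19}. So the reduction from general
$k$ to $k=1$ in Corollary~\ref{cor:estimation} has no analogue for such testers.

\paragraph{Testing versus learning:}
Square-root savings over learning are known for several classes
\cite{KR00,BBBY12}. Blais and Yoshida \cite{BY19} characterized the properties
testable with a constant number of samples, but their bounds are not polynomial
in that number. Blais, Ferreira Pinto and Harms \cite{BFH21} gave general lower
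bounds in the distribution-free model, where the hard distribution can be chosen.
Closest in spirit to Theorem~\ref{thm:learning} are the equivalences between
learning and refutation of Vadhan \cite{Vad17} and of Kothari and Livni
\cite{KL18}. The former is distribution-free, and the latter starts from a
noise-tolerant distinguisher.

\paragraph{Testing versus estimation:}
Testability implies distance estimation for dense graphs \cite{FN07}, but not for
general properties in the query model \cite{FF06}. For label-invariant properties
of distributions, the gap is at most nearly quadratic \cite{CFGMS22}.

\paragraph{Techniques:}
The conditioning step is the pinning lemma, also called correlation rounding
\cite{Mon08,RT12}, in its version for $m$-tuples \cite{MR17}. The word
``container'' comes from \cite{BMS15,ST15}, and Blais and Seth \cite{BS23} used
containers to prove upper bounds in property testing. Our containers must be
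entirely free of violations, and our main task is the converse one of extracting
them from a tester. Section~\ref{sec:packing} uses an entropy decrement of the
kind found in proofs of regularity lemmas \cite{FK99,Tao06}.

\subsection{The Boolean Case: Proof of Theorem~\ref{thm:main}}
\label{sec:main-proof}

\begin{proof}
Let $f,g$ be monotone and Boolean, with disagreement set $D$, and let
$L(x)=\{f(x),g(x)\}$. Suppose $x\prec y$, $1\in L(x)$ and $0\in L(y)$. By
monotonicity $1\in L(y)$ and $0\in L(x)$, so $x,y\in D$. Conversely, every
comparable pair in $D$ has an alternating selection. Thus emptying the lists on a
set $Y$ gives a container exactly when $D\setminus Y$ is an antichain, and the
two definitions of conflict agree.

For the lower bound, combine $\Pack(2\eps')\le\Cont(\eps')$ with the second bound
of Theorem~\ref{thm:containers}. For the upper bound, Theorem~\ref{thm:packing}
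at $(\eps/36)^3$ gives
$\Cont(\eps/2)=O\big(\eps^{-6}(\Pack((\eps/36)^3)+1)\big)$. Now apply the first
bound of Theorem~\ref{thm:containers}.
\end{proof}

\section{Preliminaries on $k$-Monotonicity and Containers}

Let $\zeta\colon\{0,1,2,\dots\}\to[r]$ be the zigzag which starts at
$\zeta(0)=0$, rises in unit steps to $r-1$, falls in unit steps to $0$, and so
on. Its \emph{$i$th leg} is the interval $[(i-1)(r-1),\,i(r-1)]$. The zigzag
increases on odd legs, decreases on even legs, and takes every value on each leg.
For $r=2$ the next lemma is the familiar parity representation of $k$-monotone
functions \cite{BCOST15,CGGKW19}.

\begin{lemma}\label{lem:zigzag}
Let $Y\subseteq\cX$ and $f\colon Y\to[r]$. Then $f$ alternates on no chain of
$k+1$ points of $Y$ if and only if $f=\zeta\circ h$ on $Y$ for some monotone
$h\colon\cX\to\{0,\dots,K\}$.
\end{lemma}

\begin{proof}
Suppose $s_1\le\dots\le s_{k+1}$ and the values $\zeta(s_i)$ alternate. The
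$i$th step of this sequence goes against the direction of the $i$th leg, so $s_i$
and $s_{i+1}$ do not both lie in that leg. By induction $s_{i+1}>i(r-1)$, and
hence $s_{k+1}>K$. This proves the ``if'' direction.

For the converse, define $h$ on $Y$ along a linear extension. Let $h(y)$ be the
least $s$ such that $\zeta(s)=f(y)$ and $s\ge h(y')$ for all $y'\prec y$ in $Y$.
Let $\ell(y)$ be the first leg containing $h(y)$. We claim that $f$ alternates on
a chain of $\ell(y)$ points ending at $y$.

This is trivial if $\ell(y)=1$, so let $i=\ell(y)\ge2$. Then $y$ has a
predecessor in $Y$. Take a predecessor $y'$ with $h(y')$ largest. Since leg $i-1$
takes every value, minimality of $h(y)$ gives $\ell(y')\in\{i-1,i\}$. Assume that
$i$ is even; the odd case is symmetric. If $\ell(y')=i$, then $f(y)\le f(y')$,
and we replace $y'$ by $y$ in the chain for $y'$. If $\ell(y')=i-1$, then $f(y)$
is not taken between $h(y')$ and the end of leg $i-1$. Hence $f(y)<f(y')$, and we
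append $y$ to the chain for $y'$.

The claim gives $\ell(y)\le k$, so $h\le K$. Extend $h$ to $\cX$ by
$h(x)=\max\{h(y):y\in Y,\ y\preceq x\}$, with $\max\emptyset=0$.
\end{proof}

Applying the lemma to $Y=\{x:f(x)\in L(x)\}$ shows that
\begin{equation}\label{eq:sound}
\dist(f)\le\miss(f,L)\qquad\text{for every $f\colon\cX\to[r]$ and every
container $L$.}
\end{equation}

A \emph{predictor} $p$ assigns a distribution $p_x$ on $[r]$ to each $x\in\cX$.
We regard functions as predictors made of point masses, and we set
$\miss(p,L)=\sum_x\mu(x)\,p_x([r]\setminus L(x))$. Given a distribution $\pi$ on
$\cM$ and a set $A$ with $\pi(A)>0$, let $p^A_x$ be the law of $\bff(x)$ when
$\bff\sim\pi$ is conditioned on $A$. Then
$\miss(p^A,L)=\E[\miss(\bff,L)\mid A]$.

A \emph{chain packing} gives weights $\nu_C\ge0$ to the chains $C$ with $k+1$
points, subject to $\sum_{C\ni x}\nu_C\le\mu(x)$ for all $x$. For predictors
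$q^1,\dots,q^{k+1}$ define
\[
\Lambda_\nu(q^1,\dots,q^{k+1})=\sum_{C=(x_1\prec\dots\prec x_{k+1})}
\nu_C\cdot\Pr[v_1,\dots,v_{k+1}\text{ alternate}],
\]
where the $v_i\sim q^i_{x_i}$ are independent. Let
$\viol(p)=\max_\nu\Lambda_\nu(p,\dots,p)$. We will use repeatedly that the chains
meeting a set $Y$ have total weight at most $\mu(Y)$.

\begin{lemma}\label{lem:quantile}
If $\viol(p)\le2\eps$, then some container has
$\miss(p,L)\le6\eps^{1/(k+2)}$.
\end{lemma}

\begin{proof}
Let $\delta=(2(k+1)\eps)^{1/(k+2)}\le2\eps^{1/(k+2)}$. We find $L$ with
$\miss(p,L)\le3\delta$, and may assume $\delta<1/3$. Let $a_x$ be the least $v$
with $p_x(\{0,\dots,v\})\ge\delta$, and let $b_x$ be the greatest $v$ with
$p_x(\{v,\dots,r-1\})\ge\delta$. The interval $I_x=\{a_x,\dots,b_x\}$ has
$p_x(I_x)\ge1-2\delta$.

Call a chain of $k+1$ points \emph{dangerous} if it has an alternating selection
from these intervals. Independent values on such a chain alternate with
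probability at least $\delta^{k+1}$: it suffices that they be at least $b_x$ in
the odd positions and at most $a_x$ in the even positions. Let $\nu$ be a chain
packing of maximum total weight among those supported on dangerous chains. Its
weight is at most $2\eps/\delta^{k+1}$.

Let $Y$ be the set of points whose constraint is tight. Every dangerous chain
meets $Y$, and $\mu(Y)\le(k+1)\cdot2\eps/\delta^{k+1}=\delta$. Take
$L(x)=\emptyset$ on $Y$ and $L(x)=I_x$ elsewhere.
\end{proof}

All our bounds on $\Cont$ in terms of $\Test$ and $\Pack$ go through the
following lemma.

\begin{lemma}\label{lem:cover}
Let $\alpha\in(0,1]$ and $\eta\ge\eps$. Suppose that for every distribution $\pi$
on $\cM$ there are a set $A$ with $\pi(A)\ge\alpha$ and a container $L$ with
$\miss(p^A,L)\le\eta$. Then $\Cont(3\eta)=O(\log(r/(\alpha\eps)))$.
\end{lemma}

\begin{proof}
By Markov's inequality, every $\pi$ has a container $L$ with
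$\pi\{f:\miss(f,L)\le2\eta\}\ge\alpha/2$. By the minimax theorem, there is a
distribution on containers such that $\Pr_L[\miss(f,L)\le2\eta]\ge\alpha/2$ for
every $f\in\cM$. Draw $L_1,\dots,L_n$ from it independently.

Let $\phi$ equal $1$ up to $2\eta$, equal $0$ from $3\eta$ on, and be linear in
between. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.
Symmetrization and the contraction principle \cite{LT91} give
\begin{align*}
\E\max_{f\in\cM}\Big(\E_L\,\phi(\miss(f,L))-\frac1n\sum_i\phi(\miss(f,L_i))\Big)
&\le\frac2{\eta n}\,\E\max_{f\in\cM}\sum_i\sigma_i\miss(f,L_i)\\
&\le\frac2{\eta n}\sum_x\mu(x)\sum_{v\in[r]}
\E\Big|\sum_i\sigma_i\mathbf 1[v\notin L_i(x)]\Big|
\le\frac{2r}{\eta\sqrt n}.
\end{align*}
This is less than $\alpha/2$ once $n>(4r/(\alpha\eta))^2$. For some choice of
$L_1,\dots,L_n$, every $f\in\cM$ then has $\sum_i\phi(\miss(f,L_i))>0$. Hence
$\miss(f,L_i)<3\eta$ for some $i$.
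\end{proof}

\section{Lower Bound for Sample-Based Testers}\label{sec:lower}

Here we prove the second bound of Theorem~\ref{thm:containers}. Let
\[
m=\Test(\eps)+\lceil1/\eps\rceil,\qquad\tau=\frac1{100m^2},
\]
and fix a tester which takes $m$ samples. Call a point $x$ \emph{heavy} if
$\mu(x)>\tau$.

For a random function $\bg$, let $\cE(\bg)$ be the law of $m$ samples, all
labeled by one draw of $\bg$. For a predictor $p$, let $\cE(p)$ be the law of $m$
independent pairs $(x,v)$ with $x\sim\mu$ and $v\sim p_x$.

\begin{definition}
A predictor $p$ is \emph{admissible} if $p_x$ is a point mass for every heavy $x$
and the tester accepts $\cE(p)$ with probability at least $2/3-1/20$.
\end{definition}

\begin{claim}\label{clm:close}
If $p$ is admissible and $\TV(\cE(\bg),\cE(p))\le1/20$, then
$\Pr[\dist(\bg)<\eps]\ge1/3$.
\end{claim}

\begin{proof}
Call this probability $q$. The tester accepts $\cE(\bg)$ with probability at
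least $2/3-1/10$ and at most $q+(1-q)/3$. Hence $q\ge7/20$.
\end{proof}

The theorem rests on three lemmas. The \emph{independent rounding} of $p$ is the
random function whose values $\bg(x)\sim p_x$ are independent.

\begin{lemma}\label{lem:pinning}
For every distribution $\pi$ on $\cM$, there is a set $A$ with
$\pi(A)\ge\exp(-O(m^2\log^2r))$ such that $p^A$ is admissible.
\end{lemma}

\begin{lemma}\label{lem:independent}
If $p$ is admissible and $\bg$ is its independent rounding, then
$\viol(p)\le\E\dist(\bg)\le2\eps$.
\end{lemma}

\begin{lemma}\label{lem:planted}
If $\mu$ is uniform and $p$ is admissible, then some container has
$\miss(p,L)\le80(k+1)^2\eps$.
\end{lemma}

By Lemmas~\ref{lem:pinning}, \ref{lem:independent} and~\ref{lem:quantile}, the
hypothesis of Lemma~\ref{lem:cover} holds with $\alpha=\exp(-O(m^2\log^2r))$ and
$\eta=6\eps^{1/(k+2)}$. For uniform $\mu$, Lemma~\ref{lem:planted} allows
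$\eta=80(k+1)^2\eps\le320k^2\eps$ instead. In both cases
$\Cont(3\eta)=O(m^2\log^2r)$, which is the second bound of
Theorem~\ref{thm:containers}.

\subsection{Conditioning Makes Labels Independent: Proof of
Lemma~\ref{lem:pinning}}

\begin{proof}
Let $B$ be the set of heavy points, so $|B|\le100m^2$. Let $\bff\sim\pi$ and
$\bx_1,\bx_2,\ldots\sim\mu$ be independent. Let $\mathcal G_n$ consist of
$\bff|_B$ and the first $n$ samples. With entropy measured in nats, put
\[
h_n=H\big(\bff(\bx_{n+1})\mid\bx_{n+1},\mathcal G_n\big).
\]
The samples are exchangeable and conditioning does not increase entropy, so
$\ln r\ge h_0\ge h_1\ge\dots\ge0$. Let $J=\lceil400m\ln r\rceil$. For some
$n\in\{0,m,\dots,(J-1)m\}$ we have $h_n-h_{n+m}\le1/(400m)$.

Given $\mathcal G_n$, compare the joint law of the next $m$ samples with the
product of their marginal laws. By the chain rule, the expected
Kullback--Leibler divergence is
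\[
mh_n-\sum_{i=0}^{m-1}h_{n+i}\le m(h_n-h_{n+m})\le\frac1{400}.
\]
Fix values $x_1,\dots,x_n$ for which this bound holds conditionally, and let
$S=B\cup\{x_1,\dots,x_n\}$. Then $|S|=O(m^2\log r)$.

Partition $\cM$ into at most $r^{|S|}$ parts according to the values on $S$. For
a part $A$ of positive mass, let $\bff_A$ be $\bff$ conditioned on $A$. We have
shown that
\[
\sum_A\pi(A)\,\KL\big(\cE(\bff_A)\,\|\,\cE(p^A)\big)\le\frac1{400}.
\]
The parts with divergence at most $1/200$ therefore have total mass at least
$1/2$. One of them has $\pi(A)\ge r^{-|S|}/2$. For this part, Pinsker's
inequality gives $\TV(\cE(\bff_A),\cE(p^A))\le1/20$. The tester accepts
$\cE(\bff_A)$ with probability at least $2/3$, and $\bff_A$ is deterministic on
$B$. So $p^A$ is admissible.
\end{proof}

\subsection{Independent Rounding: Proof of Lemma~\ref{lem:independent}}

\begin{proof}
A $k$-monotone function must differ from $\bg$ somewhere on each chain of $k+1$
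points where $\bg$ alternates. So in any chain packing, these chains have total
weight at most $\dist(\bg)$. Taking expectations gives
$\viol(p)\le\E\dist(\bg)$.

Given the sample points, the labels have the same law under $\cE(\bg)$ and
$\cE(p)$ unless a point that is not heavy is drawn twice. That has probability at
most $m^2\tau/2<1/20$. Claim~\ref{clm:close} gives
$\Pr[\dist(\bg)<\eps]\ge1/3$.

Changing $\bg(x)$ changes $\dist(\bg)$ by at most $\mu(x)$, and the values at
heavy points are deterministic. By the Efron--Stein inequality, $\dist(\bg)$ has
variance at most $\tau/2\le\eps^2/200$. If its mean exceeded $2\eps$, Chebyshev's
inequality would give $\Pr[\dist(\bg)<\eps]\le1/200$, a contradiction.
\end{proof}

\subsection{Planting Violations: Proof of Lemma~\ref{lem:planted}}

\begin{proof}
Let $N=|\cX|$. If $N<100m^2$, then every point is heavy and $p$ is a function. By
Claim~\ref{clm:close} it is within $\eps$ of some $f\in\cM$, and
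$L(x)=\{f(x)\}$ works. So assume $N\ge100m^2$. In particular $\eps N\ge100$.

\paragraph{The linear program.}
A \emph{witness} is a set $W=\{(x_1,v_1),\dots,(x_{k+1},v_{k+1})\}$ in which
$x_1\prec\dots\prec x_{k+1}$ and the $v_i$ alternate. Let $(z_W)$ be an optimal
solution of
\[
Z=\max\Big\{\sum_Wz_W\ :\ z\ge0,\quad\sum_{W\ni(x,v)}z_W\le p_x(v)
\text{ for all }(x,v)\Big\}.
\]
Summing the constraints gives $(k+1)Z\le N$. By duality, there are numbers
$c(x,v)\ge0$ which sum to at least $1$ on each witness and satisfy
$\sum_{x,v}p_x(v)c(x,v)=Z$. Then $L(x)=\{v:c(x,v)<1/(k+1)\}$ is a container, and
$\miss(p,L)\le(k+1)Z/N$. It remains to prove that $Z\le80(k+1)\eps N$.

\paragraph{The random function.}
Set $\lambda_W=z_W/(20(k+1))$ and $\lambda=\sum_W\lambda_W$. Independently for
each $W$, create a Poisson number of copies of $W$ with mean $\lambda_W$. Let
$s_x(v)$ be the probability that exactly one copy passes through $x$ and that
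this copy gives $x$ the value $v$. Then
$s_x(v)\le\sum_{W\ni(x,v)}\lambda_W\le p_x(v)/40$.

If exactly one copy passes through $x$, let $\bg(x)$ be the value it prescribes.
Otherwise draw $\bg(x)$, with fresh randomness, from the distribution
proportional to $p_x-s_x$. The second case has probability $1-\sum_vs_x(v)$, so
$\bg(x)$ has law exactly $p_x$.

\paragraph{The samples look independent.}
The $m$ sample points are distinct except with probability $m^2/(2N)$. Suppose
they are distinct, and let $n_W$ be the number of them through which $W$ passes.
Define new labels by the same rule, with one change: whenever $n_W\ge2$, each
sample point on $W$ uses its own independent Poisson count for $W$. The new
labels are independent and have the laws $p_x$. They equal the old labels unless,
for some $W$ with $n_W\ge2$, one of the $n_W+1$ old or new counts is nonzero.

For $n_W\ge2$ we have $n_W+1\le\frac32n_W(n_W-1)$. Over the choice of the sample
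points, $\E[n_W(n_W-1)]\le m^2(k+1)^2/N^2$. Since $\lambda\le N/(20(k+1)^2)$,
\[
\TV(\cE(\bg),\cE(p))\le\frac{m^2}{2N}
+\frac32\cdot\frac{m^2(k+1)^2}{N^2}\,\lambda\le\frac{m^2}{N}\le\frac1{100}.
\]
Claim~\ref{clm:close} now gives $\Pr[\dist(\bg)<\eps]\ge1/3$.

\paragraph{The distance.}
Suppose that $Z>80(k+1)\eps N$, so that $\lambda>4\eps N\ge400$. Call a copy
\emph{isolated} if it shares no point of $\cX$ with another copy. The isolated
copies give disjoint chains on which $\bg$ alternates.

The witnesses through any one point have total intensity at most $1/(20(k+1))$.
So the expected number of ordered pairs of distinct copies sharing a point is at
most $\lambda/20$. By Markov's inequality, at most $\lambda/4$ copies fail to be
isolated, except with probability $1/5$. By Chebyshev's inequality, there are at
least $\lambda/2$ copies in all, except with probability $4/\lambda\le1/100$.
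Hence $\dist(\bg)\ge\lambda/(4N)>\eps$ with probability at least $0.79$, a
contradiction.
\end{proof}

\section{Upper Bounds from Containers}

\begin{proof}[Proof of the first bound of Theorem~\ref{thm:containers}]
Let $\cL$ be a family attaining $\Cont(\eps/2)$. By \eqref{eq:sound}, every
$f\colon\cX\to[r]$ satisfies
\begin{equation}\label{eq:sandwich}
\dist(f)\le\min_{L\in\cL}\miss(f,L)\le\dist(f)+\eps/2.
\end{equation}
Draw $O((\log|\cL|+1)/\eps)$ samples, and accept if some $L\in\cL$ misses at most
a $3\eps/4$ fraction of them. If $f\in\cM$, then some $L$ has
$\miss(f,L)\le\eps/2$, and it passes with probability $2/3$ by a Chernoff bound.
If $\dist(f)\ge\eps$, then every $L$ has $\miss(f,L)\ge\eps$. By Chernoff and
union bounds, with probability $2/3$ none of them passes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
With $O((\log|\cL|+1)/\eps^2)$ samples we can estimate all the numbers
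$\miss(f,L)$ to within $\eps/2$. By \eqref{eq:sandwich}, the smallest estimate is
within $\eps$ of $\dist(f)$. It therefore suffices to prove
\begin{equation}\label{eq:reduction}
\Cont_{k,r}(\eps/2)\le K\cdot\Cont_{1,2}\big(\eps/(2K)\big),
\end{equation}
since Theorem~\ref{thm:containers} bounds the last factor by
$O((\Test_{1,2}(\gamma)+1/\gamma)^2)$.

Given containers $L_1,\dots,L_K$ for Boolean monotonicity, define
\[
L(x)=\big\{\zeta(s):0\le s\le K,\ \ \mathbf 1[s\ge j]\in L_j(x)
\text{ for }j=1,\dots,K\big\}.
\]
Suppose $x\prec y$, and $s$ and $s'$ are allowed at $x$ and $y$ respectively. If
$s>s'$, then $1\in L_s(x)$ and $0\in L_s(y)$, which is impossible. So $s\le s'$,
and $L$ is a container by Lemma~\ref{lem:zigzag}.

Write $f\in\cM_{k,r}$ as $\zeta\circ h$ with $h$ monotone. Each function
$\mathbf 1[h\ge j]$ is monotone, and
$\miss(f,L)\le\sum_j\miss(\mathbf 1[h\ge j],L_j)$. Letting each $L_j$ range over
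a family attaining $\Cont_{1,2}(\eps/(2K))$ proves \eqref{eq:reduction}.
\end{proof}

\section{Packings and Containers: Proof of Theorem~\ref{thm:packing}}
\label{sec:packing}

If $k+1$ functions each have $\miss(\cdot,L)\le\eps$ for the same container $L$,
their conflict is at most $(k+1)\eps$. So each container serves at most $k$
members of a family attaining $\Pack((k+1)\eps)$. This proves the first
inequality.

For the second, let $M=2^{\Pack(\eps)}$ and $\theta=\eps/(k+1)$. Fix a
distribution $\pi$ on $\cM$. For a nonempty subset $A$ of its support, let
\[
\Phi(A)=\sum_x\mu(x)H(p^A_x)\in[0,\ln r].
\]
Call $A$ \emph{bad} if $\viol(p^A)>2\eps$.

\begin{claim}\label{clm:split}
Every bad set $A$ has a partition into at most $2(kM+1)^k$ cells $Q$ such that
\[
\sum_Q\pi(Q\mid A)\,\Phi(Q)\le\Phi(A)-2\theta^2.
\]
\end{claim}

\begin{proof}
Let $p=p^A$, and choose $\nu$ so that $\Lambda=\Lambda_\nu$ has
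$\Lambda(p,\dots,p)>2\eps$. We use three properties of $\Lambda$. The first holds
by definition and the other two follow from the packing constraints.
\begin{enumerate}
\item It is affine in each argument.
\item Replacing one argument $q$ by $q'$ changes it by at most
$\sum_x\mu(x)\TV(q_x,q'_x)$.
\item For functions in $\cM$, we have
$\Lambda(f_1,\dots,f_{k+1})\le\kappa(f_1,\dots,f_{k+1})$.
\end{enumerate}

We choose $g_1,g_2,\ldots\in A$ greedily. Given $g_1,\dots,g_n$, a \emph{test} is
a map
\[
t(q)=\Lambda(g_{i_1},\dots,g_{i_j},q,p,\dots,p),
\qquad 0\le j\le k,\quad i_1<\dots<i_j\le n.
\]
There are at most $(n+1)^k$ tests. If some $f\in A$ has $|t(f)-t(p)|\le\theta$
for all of them, let $g_{n+1}$ be such an $f$. Otherwise stop.

For any $i_1<\dots<i_{k+1}$, replacing the arguments of $\Lambda(p,\dots,p)$ from
left to right gives
\[
\Lambda(g_{i_1},\dots,g_{i_{k+1}})>2\eps-(k+1)\theta=\eps.
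\]
By property 3, any $k+1$ distinct functions in the sequence have conflict more
than $\eps$. So at most $M$ distinct functions appear. None appears $k+1$ times,
because $\Lambda(g,\dots,g)=0$ for $g\in\cM$. Hence the process stops with
$n\le kM$.

At that point, every $f\in A$ has $|t(f)-t(p)|>\theta$ for some test $t$.
Partition $A$ according to the first such test and the sign of $t(f)-t(p)$. By
property 1, a cell $Q$ with test $t$ has $|t(p^Q)-t(p)|>\theta$. By property 2,
$\sum_x\mu(x)\TV(p^Q_x,p_x)>\theta$. Pinsker's and Jensen's inequalities now give
\[
\Phi(A)-\sum_Q\pi(Q\mid A)\Phi(Q)
=\sum_Q\pi(Q\mid A)\sum_x\mu(x)\KL(p^Q_x\,\|\,p_x)\ge2\theta^2.\qedhere
\]
\end{proof}

Start from the trivial partition of the support of $\pi$. While the bad parts
have total mass at least $1/2$, split all of them using Claim~\ref{clm:split}.
Each round lowers $\sum_A\pi(A)\Phi(A)$ by at least $\theta^2$, so there are at
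most $\theta^{-2}\ln r$ rounds. At the end, some part $A$ is not bad and has
\[
\pi(A)\ge\alpha:=\tfrac12\big(2(kM+1)^k\big)^{-\theta^{-2}\ln r}.
\]
Lemma~\ref{lem:quantile} gives a container with
$\miss(p^A,L)\le6\eps^{1/(k+2)}$. Since $\pi$ was arbitrary and
\[
\log(1/\alpha)=O\big(k^3\eps^{-2}\log r\cdot(\Pack(\eps)+\log2k)\big),
\]
Lemma~\ref{lem:cover} completes the proof. \qed

\section{Learning by Testing}\label{sec:learning}

We now prove Theorem~\ref{thm:learning}. When antichains are light, a predictor
whose rounding is close to $\cM$ must be close to deterministic.

\begin{lemma}\label{lem:light}
Let $p$ be a predictor and $\bg$ its independent rounding. Then
\[
\sum_x\mu(x)\big(1-\max_vp_x(v)\big)\le5\,\E\dist(\bg)+100Kw(\cX).
\]
\end{lemma}

\begin{proof}
There are weights $y_C\ge0$ on chains of arbitrary length such that
$\sum_{C\ni x}y_C=\mu(x)$ for all $x$ and $\sum_Cy_C=w(\cX)$. For rational $\mu$,
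this is Dilworth's theorem \cite{Dil50} applied after replacing each point by an
antichain of size proportional to its mass. The general case follows by taking
limits. Let $\Delta_C$ be the least number of points of $C$ at which $\bg$
differs from a member of $\cM$. Then $\dist(\bg)\ge\sum_Cy_C\Delta_C$.

Let $\bg'$ be an independent copy of $\bg$, and condition on all the unordered
pairs $\{\bg(x),\bg'(x)\}$. Let $n=n_C$ be the number of points of $C$ where
$\bg\ne\bg'$. At these points the values of $\bg$ are independent, and each is
uniform on two values. By Hoeffding's inequality, a fixed function disagrees with
$\bg$ on at most $n/4$ of them with probability at most $e^{-n/8}$.

By Lemma~\ref{lem:zigzag}, the members of $\cM$ have at most
$\binom{n+K}{K}\le(e(1+n/K))^K$ restrictions to these points. When $n\ge100K$
this is at most $e^{0.06n}$, so $\Delta_C\ge n/4$ with probability at least
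$1-e^{-0.065n}\ge4/5$. For every $n$, the conditional expectation of $\Delta_C$
is therefore at least $(n-100K)/5$. Summing over chains,
\[
5\,\E\dist(\bg)\ge\sum_x\mu(x)\Pr[\bg(x)\ne\bg'(x)]-100Kw(\cX).
\]
Finally, $\Pr[\bg(x)\ne\bg'(x)]=1-\sum_vp_x(v)^2\ge1-\max_vp_x(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Let $\cF\subseteq\cM$ be a maximal family whose pairwise distances exceed
$\gamma$. Every member of $\cM$ is within $\gamma$ of $\cF$. Apply
Lemma~\ref{lem:pinning} to the uniform distribution on $\cF$. We obtain
$A\subseteq\cF$ with $p^A$ admissible and $|\cF|\le|A|\exp(O(m^2\log^2r))$.

Let $u(x)$ be a most likely value under $p^A_x$. By
Lemmas~\ref{lem:independent} and~\ref{lem:light}, the average of $d(f,u)$ over
$f\in A$ is at most $10\eps+100Kw(\cX)=\gamma/4$. So at least half of $A$ lies
within $\gamma/2$ of $u$. At most one member of $\cF$ can do so. Hence $|A|\le2$,
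which gives the bound on $|\cF|$.

To learn, draw $O((\log|\cF|+1)/\gamma)$ samples and output the member of $\cF$
with the fewest mistakes. By Chernoff and union bounds, the following holds with
probability $2/3$: the member closest to the target errs on at most a
$3\gamma/2$ fraction of the samples, and every member at distance more than
$2\gamma$ errs on a larger fraction.
\end{proof}

Since $\zeta(s)\equiv s\pmod2$, Lemma~\ref{lem:zigzag} shows that reduction
modulo $2$ maps $\cM_{k,r}$ onto $\cM_{K,2}$. So $\cF$ also gives a learner for
Boolean $K$-monotone functions. On $\{0,1\}^d$, with $K\le\eps\sqrt d$ and $\eps$
below a small constant, this learner has error $O(\eps)$. By \cite{BCOST15} it
needs $\exp(\Omega(K\sqrt d/\eps))$ samples. This recovers the testing lower
bound of \cite{Bla24} in that range.

\section{Both Bounds are Attained: Proof of Theorem~\ref{thm:sharp}}

\subsection{A Square-Root Saving}

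Let $\cX$ consist of $n$ disjoint two-point chains, with no other relations. For
$c\in\{0,1\}^n$, let $f_c$ equal $c_i$ on both points of the $i$th chain. Then
$\kappa(f_c,f_{c'})$ is the Hamming distance between $c$ and $c'$ divided by
$2n$. By the Gilbert--Varshamov bound, $\Pack(1/8)=\Omega(n)$. Trivially
$\Pack(\eps)\le2n$. Theorem~\ref{thm:main} gives $\Test(\eps)=\Omega(\sqrt n)$
for small fixed $\eps$, and \cite{FLNRRS02} gives
$\Test(\eps)=O(\sqrt{n/\eps})$.

\subsection{No Saving}

Let $\mu_q$ be the $q$-biased product distribution on $\{0,1\}^n$. Let
$\cX=\{0,1\}^n\times[n]$ with the product order. To draw $(x,j)\sim\mu$, choose
$j$ uniformly and then $x\sim\mu_{q_j}$, where $q_j=(1+j/n)/3$. We first treat
this distribution and then make it uniform.

\begin{claim}\label{clm:dictator}
For large $n$, $\Test(1/20)\ge\log n-10$.
\end{claim}

\begin{proof}
Suppose a tester takes $m\le\log n-10$ samples. Let $\bff(x,j)=x_i$ for a
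uniformly random coordinate $i$. This function is monotone. Let $p$ be the
predictor which gives $(x,j)$ the label $1$ with probability $q_j$, and let $\bg$
be its independent rounding.

Pair up the points of $\cX$ along the first coordinate of $x$. Each pair is
violated by $\bg$ independently with probability at least $2/9$, and repairing it
costs at least a third of its mass. The masses of the pairs tend to zero, so
$\dist(\bg)\ge2/27-o(1)>1/20$ with probability $1-o(1)$. For the same reason,
$\TV(\cE(\bg),\cE(p))=o(1)$.

Let $R_i$ be the likelihood ratio, with respect to $\cE(p)$, of $m$ samples
labeled by the $i$th coordinate. It is the product over the samples $((x,j),b)$
of $\mathbf 1[x_i=b]/p_{(x,j)}(b)$. Under $\cE(p)$ we have $\E R_i^2=2^m$, and
$\E R_iR_{i'}=1$ for $i\ne i'$. So the $\chi^2$-divergence of $\cE(\bff)$ from
$\cE(p)$ is $(2^m-1)/n\le2^{-10}$. Thus
$\TV(\cE(\bff),\cE(\bg))\le1/64+o(1)$, whereas the tester distinguishes these
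laws with advantage $1/3-o(1)$.
\end{proof}

For the upper bound we use two standard facts; see \cite{OD14}. By the
Margulis--Russo formula, if $F$ is monotone and Boolean, then
$\frac{d}{dq}\E_{\mu_q}F$ is the expected number of pivotal coordinates under
$\mu_q$. By Friedgut's theorem \cite{Fri98}, if this number is at most $I$ and
$q\in[1/3,2/3]$, then $F$ is $\gamma$-close under $\mu_q$ to a function of $J$
coordinates, where $J$ depends only on $I$ and $\gamma$.

\begin{claim}\label{clm:junta}
Fix $\gamma\in(0,1)$ and let $n\ge1/\gamma$. There is a set of $n^{O_\gamma(1)}$
functions such that every monotone $f\colon\cX\to\{0,1\}$ is within $9\gamma$ of
one of them.
\end{claim}

\begin{proof}
Let $s=\lceil\gamma n\rceil\le2\gamma n$. Write $f_j=f(\cdot,j)$ and
$a_j=\E_{\mu_{q_j}}f_j$. The sequence $a_j$ is nondecreasing. For each $b\ge0$
with $(b+2)s<n$, we approximate $f$ on the block of layers $bs\le j<(b+1)s$.

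Let $F=f_{(b+1)s}$. By the mean value theorem, some
$q\in[q_{(b+1)s},q_{(b+2)s}]$ has $\frac{d}{dq}\E_{\mu_q}F\le3/\gamma$. So $F$ is
$\gamma$-close under $\mu_q$ to a function $u$ of $J=O_\gamma(1)$ coordinates.

Draw $\xi\in[0,1]^n$ uniformly, and let
$z^j_i=\mathbf 1[\xi_i\le(q-q_j)/(1-q_j)]$. If $x\sim\mu_{q_j}$, then
$x\vee z^j\sim\mu_q$. Moreover $f_j(x)\le F(x\vee z^j)$. Hence, for every $j$ in
the block,
\[
\Pr_{x,\xi}\big[f_j(x)\ne u(x\vee z^j)\big]\le a_{(b+2)s}-a_{bs}+\gamma.
\]
Fix $\xi$ so that this holds on average over the block. Each $z^j_i$ is
nonincreasing in $j$. So the function $(x,j)\mapsto u(x\vee z^j)$ is specified by
$J$ coordinates, a truth table on them, and $J$ thresholds for $j$. This takes
$O_\gamma(\log n)$ bits, and there are at most $1/\gamma$ blocks.

At most $2s$ layers lie in no block, and on them we use the value $0$. Since
$\sum_b(a_{(b+2)s}-a_{bs})\le2$, the total error is at most
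$\gamma+4s/n\le9\gamma$.
\end{proof}

The masses of $\mu$ are rational. Replace each point of $\cX$ by an antichain of
clones, with size proportional to its mass, and give the resulting poset $\cX'$
the uniform distribution.

Lifting a function from $\cX$ to $\cX'$ preserves its distance to monotonicity.
Indeed, restricting a monotone function on $\cX'$ to one random clone of each
point gives a monotone function on $\cX$, at the same expected distance. Samples
of the lift can be simulated, so Claim~\ref{clm:dictator} holds for $\cX'$.

For a monotone function on $\cX'$, the points of $\cX$ whose clones receive both
values form an antichain. Taking the maximum over clones shows that the function
is within $w(\cX)$ of the lift of a monotone function. The monotone coupling of
$\mu_{q_0},\dots,\mu_{q_{n-1}}$ gives a random chain of $n$ points, and a uniform
element of this chain has law $\mu$. Hence $w(\cX)\le1/n\le\gamma$. So
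Claim~\ref{clm:junta} holds for $\cX'$ with error $10\gamma$.

Replace each approximating function by a nearest monotone function, viewed as a
container with singleton lists. This gives $\Cont(20\gamma)=O_\gamma(\log n)$ on
$\cX'$. By Theorems~\ref{thm:containers} and~\ref{thm:packing}, both
$\Test(\eps)$ and $\Pack(\eps)$ are $O_\eps(\log n)$. By
Claim~\ref{clm:dictator} and the upper bound of Theorem~\ref{thm:main}, both are
$\Omega(\log n)$ when $\eps$ is small enough. This proves
Theorem~\ref{thm:sharp}. \qed

\end{document}
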